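# A short proof of the duality theorem for programmings with constraints of convex processes

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Let $(X,Y)$ and $(Z,W)$ be dual pairs of real linear spaces, both pairings being written $\langle\ ,\ \rangle$. For a weakly continuous linear mapping $A\colon X\to Z$ and closed convex cones $P\subset X$, $Q\subset Z$, consider the problem

$$(\mathrm P_1)\qquad \inf\{\langle x,y_0\rangle;\ x\in P,\ Ax-z_0\in Q\}.$$

Kretschmer [8] proved that if a certain cone in $Z\times R$ is closed and the value of $(\mathrm P_1)$ is finite, then this value is attained and equals that of the dual problem. Fan [6] allowed one of $P$ and $Q$ to be a convex set which is not a cone, and Zălinescu [14] admitted positively homogeneous functionals. Nozawa [9] passed to a convex process $A$, a sublinear function $f$ and an upper semicontinuous superlinear function $g$:

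$$(\mathrm P_2)\qquad \inf\{f(x);\ x\in P,\ (Ax-\partial g(0))\cap Q\ne\emptyset\},$$

$$(\mathrm D_2)\qquad \sup\{(g(w)-1)/r;\ r>0,\ w\in Q^\circ,\ (r\partial f(0)-A^*w)\cap P^\circ\neq\emptyset\}.$$

His main result [9; Theorem 1] assumes that $f$ is Mackey continuous, that one of $P$ and $Q$ is a cone, that $f(\tilde x)\le0$ for some $\tilde x\in P$ with $A\tilde x\cap Q\ne\emptyset$, and that a certain set $G\subset X\times Z\times R$ is closed. It asserts that the two values agree unless they are $\infty$ and $-\infty$ respectively, and that a finite infimum is attained. For further developments see Borwein [1] and Nozawa [10].

The purpose of this note is to give a short proof of that theorem. In [9] a point is separated from $G$. The resulting inequality involves $f$ and $A$ together, and it must afterwards be split into an element of $\partial f(0)$ and an element of $A^*w$. This is done by computing a polar cone with the bipolar theorem, and then removing a closure with the Alaoglu–Bourbaki theorem. The shortest other route known to us is Rockafellar's perturbation method [11], which Zălinescu [15] carries out for $(\mathrm P_1)$. Applied to $G$, it leads to the same inequality and needs a sum rule or a sandwich theorem to split it.

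Our proof has no splitting step. We give $f$ a variable of its own, so that $G$ is replaced by a set $E$ with one more coordinate. The inequality $f(x)\le f(x')+f(x-x')$ carries the required closedness from $G$ to $E$, and the coefficients of an affine function lying below $E$ are already all the multipliers. The only tools are the separation of a point from a closed convex set and the description of the Mackey continuous linear functionals.

Several ingredients are known. Reading the two values on the vertical axis of a convex set goes back at least to Van Slyke and Wets [13]. Lemma 1 below is the usual argument for the Fenchel–Moreau theorem (cf. [5; Chapter I, § 3]), and Lemma 2 is Hörmander's formula [7], which is also part of [9; Lemma 1]; we prove both. A separate variable for the objective function underlies the Fenchel–Lagrange duality of Boţ and Wanka [3]. The closest argument we know is that of Dinh, Goberna and Volle [4; Theorem 1], who use such a variable for a linear $A$ and impose a closedness condition on the cone generated by the enlarged set. What we add is that, for continuous sublinear $f$, the enlargement requires no hypothesis beyond Nozawa's.

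The proof occupies § 2. In § 3 we determine how much of the closedness of $G$ is needed.

## § 2. A duality theorem

The spaces carry their weak topologies unless another topology is named. We use two standard facts (see [12; Chapters II and IV]).

(a) In a locally convex space, a nonempty closed convex set and a point outside it are strictly separated by a continuous linear functional.

(b) The Mackey topology $\tau(X,Y)$ is locally convex and finer than the weak topology, and its continuous linear functionals are exactly the $\langle\,\cdot\,,y\rangle$ with $y\in Y$. The same holds for $\tau(Z,W)$.

We also use repeatedly that the infimum of a linear functional on a nonempty cone is $0$ or $-\infty$.

Let $V$ be a real locally convex space. We call $E\subset V\times R$ an *upper set* if it is nonempty and convex, and if $(\xi,s)\in E$ and $s'\ge s$ imply $(\xi,s')\in E$. A *minorant* of $E$ is a continuous affine function $h$ on $V$ such that $h(\xi)\le s$ for all $(\xi,s)\in E$.

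**LEMMA 1.** *Let $E$ be an upper set and let $(\xi_0,\mu)\notin\bar E$. Suppose that $E$ meets $\{\xi_0\}\times R$ or that $E$ has a minorant. Then $E$ has a minorant $h$ with $h(\xi_0)>\mu$.*

PROOF. By (a) there are a continuous affine function $k$ and $t\in R$ such that $k(\xi)\le ts$ on $E$ and $k(\xi_0)>t\mu$. Letting $s\to\infty$ gives $t\ge0$. If $t>0$, take $h=k/t$. If $t=0$, then $E$ misses $\{\xi_0\}\times R$, so it has a minorant $h_0$; take $h=h_0+nk$ with $n$ large. ∎

From now on the data are as follows.

- $A$ is a convex process from $X$ to $Z$, that is, a set-valued mapping whose graph is a convex cone containing the origin. Its adjoint is $A^*w=\{y\in Y;\ \langle z,w\rangle\le\langle x,y\rangle\text{ whenever }z\in Ax\}$.
- $P\subset X$ and $Q\subset Z$ are convex, and at least one of them is a cone. We put $P^\circ=\{y\in Y;\ \langle p,y\rangle\ge-1\text{ for all }p\in P\}$ and define $Q^\circ\subset W$ likewise.
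- $f\colon X\to R$ is convex, positively homogeneous and $\tau(X,Y)$-continuous, and $\partial f(0)=\{d\in Y;\ \langle\,\cdot\,,d\rangle\le f\}$.
- $g\colon W\to[-\infty,\infty)$ is concave, positively homogeneous and upper semicontinuous, with $g(0)=0$, and $\partial g(0)=\{c\in Z;\ \langle c,\,\cdot\,\rangle\ge g\}$.

In [9] the function $f$ may a priori take the value $\infty$, but $f(0)=0$, continuity and homogeneity make it finite everywhere. The sets $P$, $Q$ and the graph of $A$ are assumed closed there; we do not need this.

With the conventions $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$, the values of $(\mathrm P_2)$ and $(\mathrm D_2)$ are

$$M=\inf\{f(x);\ x\in S\},\qquad S=\{x\in P;\ (Ax-\partial g(0))\cap Q\ne\emptyset\},\tag{2.1}$$

$$\begin{gathered}\tilde M^*=\sup\{(g(w)-1)/r;\ (w,r)\in\tilde S^*\},\\ \tilde S^*=\{(w,r);\ r>0,\ w\in Q^\circ,\ (r\partial f(0)-A^*w)\cap P^\circ\ne\emptyset\}.\end{gathered}\tag{2.2}$$

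Nozawa's set is

$$G=\{(x-p,\ q+c-z,\ s);\ z\in Ax,\ s\ge f(x),\ p\in P,\ q\in Q,\ c\in\partial g(0)\}.$$

**THEOREM 1** (Nozawa [9]). *Let the data be as above, and suppose that*

(2.3) *there are $\tilde x\in P$ and $\tilde z\in A\tilde x\cap Q$ with $f(\tilde x)\le0$;*

(2.4) *$G$ is closed in $X\times Z\times R$.*

*Then $M=\tilde M^*$ or $M=-\tilde M^*=\infty$. If $M$ is finite, then $M=f(x_0)$ for some $x_0\in S$.*

We first recover $g$ from $\partial g(0)$.

**LEMMA 2.** *$g(w)=\inf\{\langle c,w\rangle;\ c\in\partial g(0)\}$ for every $w\in W$. In particular $\partial g(0)\neq\emptyset$.*

PROOF. The upper set $K=\{(w,s);\ s\ge-g(w)\}$ is a closed cone. It contains $(0,0)$ but not $(0,-1)$, so it has a minorant by Lemma 1. Given $w$ and $\gamma>g(w)$, Lemma 1 therefore yields a minorant $h=\alpha-\langle c,\,\cdot\,\rangle$ with $h(w)>-\gamma$. Since $K$ is a cone, $\alpha\le0$ and $c\in\partial g(0)$. Hence $g(w)\le\langle c,w\rangle<\gamma$. ∎

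PROOF OF THEOREM 1. Give $V=X\times X\times Z$ the product of the Mackey topologies, and define $E\subset V\times R$ by

$$E=\{(x-p,\ x-x',\ q+c-z,\ s);\ z\in Ax,\ s\ge f(x'),\ p\in P,\ q\in Q,\ c\in\partial g(0)\}.$$

This is an upper set; it is nonempty by (2.3) and Lemma 2.

*Step 1. The primal value.* Let $I=\{\mu\in R;\ f(x)\le\mu\text{ for some }x\in S\}$, so that $M=\inf I$. By the definitions, each of the relations $(0,\mu)\in E$ and $(0,0,\mu)\in G$ is equivalent to $\mu\in I$. The mapping

$$\Phi(u,v,e,s)=(u,\ e,\ s+f(v))$$

is continuous from $V\times R$ to $X\times Z\times R$. It maps $E$ into $G$, because $f(x)\le f(x')+f(x-x')$. By (2.4) it also maps $\bar E$ into $G$. Since $\Phi(0,\mu)=(0,0,\mu)$, we obtain

$$(0,\mu)\in\bar E\iff(0,\mu)\in E\iff\mu\in I.\tag{2.5}$$

Thus $I$ is closed. If $M$ is finite, then $M\in I$, which is the assertion on attainment.

*Step 2. The minorants of $E$.* By (b), the continuous affine functions on $V$ are

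$$h(u,v,e)=\alpha+\langle u,y\rangle-\langle v,d\rangle-\langle e,w\rangle\qquad(\alpha\in R,\ \ y,d\in Y,\ \ w\in W).$$

Such an $h$ is a minorant of $E$ if and only if

$$\alpha\le\bigl[s-\langle x',d\rangle\bigr]+\bigl[\langle x,d-y\rangle-\langle z,w\rangle\bigr]+\bigl[\langle p,y\rangle+\langle q,w\rangle\bigr]+\langle c,w\rangle$$

for all values of the variables in the definition of $E$. The four terms have no variable in common, so we may minimize them separately. In the first two the variables range over cones. Their infima are $0$ if $d\in\partial f(0)$ and $d-y\in A^*w$ respectively, and $-\infty$ otherwise. Denote the infimum of the third by $\varphi(y,w)$. That of the fourth is $g(w)$ by Lemma 2. As $h(0)=\alpha$, it follows that

$$\sup\{h(0);\ h\text{ is a minorant of }E\}=\sup\{g(w)+\varphi(y,w);\ y\in\partial f(0)-A^*w\}.\tag{2.6}$$

*Step 3. The dual value.* One of the two summands in $\varphi(y,w)=\inf_{p\in P}\langle p,y\rangle+\inf_{q\in Q}\langle q,w\rangle$ is $0$ or $-\infty$, since $P$ or $Q$ is a cone. Hence, for $r>0$, we have $ry\in P^\circ$ and $rw\in Q^\circ$ if and only if $\varphi(y,w)\ge-1/r$. Writing the elements of $\tilde S^*$ as $(rw,r)$ and using $A^*(rw)=rA^*w$, we get

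$$\tilde M^*=\sup\{g(w)-1/r;\ y\in\partial f(0)-A^*w,\ r>0,\ -1/r\le\varphi(y,w)\}.$$

If $d\in\partial f(0)$ and $d-y\in A^*w$, then (2.3) gives

$$\varphi(y,w)\le\langle\tilde x,y\rangle+\langle\tilde z,w\rangle\le\langle\tilde x,d\rangle\le f(\tilde x)\le0.$$

So for fixed $(y,w)$ the supremum of the admissible numbers $-1/r$ is $\varphi(y,w)$. By (2.6),

$$\tilde M^*=\sup\{h(0);\ h\text{ is a minorant of }E\}.\tag{2.7}$$

*Step 4. Conclusion.* By (2.5) and (2.7), $\tilde M^*\le M$. If $M<\infty$, then $E$ meets $\{0\}\times R$; if $\tilde M^*>-\infty$, then $E$ has a minorant. In either case Lemma 1 applies to $(0,\mu)$ for every real $\mu<M$, since this point lies outside $\bar E$ by (2.5). It gives $\tilde M^*>\mu$. Therefore $M=\tilde M^*$ unless $M=-\tilde M^*=\infty$. ∎

## § 3. The role of the closedness of $G$

Condition (2.4) entered only in Step 1, and only at points of the line $L=\{0\}\times\{0\}\times R$. This leads to an exact criterion, of the type called closedness regarding a set in [2] and [4].

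**THEOREM 2.** *Let the data be as in § 2. Assume (2.3), and assume that $M<\infty$ or $\tilde M^*>-\infty$. Then the following are equivalent:*

(3.1) $\bar G\cap L=G\cap L$.

(3.2) *$M=\tilde M^*$, and the infimum in (2.1) is attained if it is finite.*

PROOF. Since $\Phi(\bar E)\subset\bar G$, condition (3.1) suffices for (2.5). The rest of the proof of Theorem 1 then gives (3.2).

Conversely, assume (3.2) and let $(0,0,\mu)\in\bar G$. If $(u,e,s)\in G$, then $(u,0,e,s)\in E$. So every minorant $h$ of $E$ satisfies $h(u,0,e)\le s$ on $G$, and also on $\bar G$, because $h$ is weakly continuous by (b). In particular $h(0)\le\mu$. Formula (2.7) does not depend on (2.4), and it yields $M=\tilde M^*\le\mu$. Hence $\mu\in I$, by the definition of $M$ if $M<\mu$ and by attainment if $M=\mu$. Thus $(0,0,\mu)\in G$. ∎
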